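\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,graphicx,xspace}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}

\newcommand{\OM}{\textnormal{OM}\xspace}
\newcommand{\SM}{\textnormal{SM}\xspace}
\newcommand{\YES}{\textsc{Yes}\xspace}
\newcommand{\NO}{\textsc{No}\xspace}
\newcommand{\PS}{\textsc{Permutation Sum}\xspace}
\newcommand{\Pb}{\ensuremath{\mathsf{P}}\xspace}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}\xspace}
\newcommand{\coNP}{\ensuremath{\mathsf{coNP}}\xspace}
\newcommand{\PNP}{\ensuremath{\mathsf{P}^{\mathsf{NP}}}\xspace}
\newcommand{\Tht}{\ensuremath{\Theta_2^p}\xspace}
\newcommand{\Sig}{\ensuremath{\Sigma_2^p}\xspace}
\newcommand{\CC}{\mathcal C}
\newcommand{\PP}{\mathcal P}
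\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\capp}{cap}

\title{\bf Completeness Results for Manipulation\\ with Partial Information in Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a coalition of $\ell$ manipulators knows only a partial order for each of the other votes, and wants a candidate $c$ to be the unique winner. \textsc{Strong Manipulation} asks for votes that achieve this in every extension of the partial orders. \textsc{Opportunistic Manipulation} asks for votes that achieve it in every extension in which it can be achieved at all. Dey, Misra, and Narahari introduced these problems and proved \coNP-hardness for several voting rules, without matching upper bounds. We strengthen their results as follows.
\begin{enumerate}
\item For maximin and for Copeland$^\alpha$ with rational $\alpha\in[0,1]$, \textsc{Opportunistic Manipulation} is \Sig-complete for every fixed $\ell\ge2$, even with at most eight undetermined pairs per vote. So is \textsc{Strong Manipulation} for Copeland$^\alpha$.
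\item For Borda, \textsc{Opportunistic Manipulation} is \Tht-complete for $\ell=2$.
\item For $\ell=1$, all the problems above lie in \coNP.
\item For pure scoring rules with integer scores and $\ell=1$, there is a dichotomy. \textsc{Opportunistic Manipulation} is in \Pb if every score vector is constant or of plurality or veto type, and it is \coNP-complete otherwise. The algorithm works for any number of manipulators, and the hardness holds for every fixed number.
\end{enumerate}
\end{abstract}

\section{Introduction}

A voter can sometimes get a better outcome by submitting a ranking that she does not hold. By the theorem of Gibbard and Satterthwaite~\cite{Gib73,Sat75}, no reasonable voting rule on three or more candidates excludes this. Bartholdi, Tovey, and Trick~\cite{BTT89} proposed to compare rules by the computational cost of finding such a ranking. If the manipulators know all other votes and winners are easy to compute, the problem is in \NP, because a proposed manipulation can be checked by counting the votes. If their knowledge is partial, the check can itself be hard. This paper determines how far the complexity then rises for the standard rules.

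\subsection{Motivation and Problem Formulation}

We use the model of Dey, Misra, and Narahari~\cite{DMN}. The manipulators see a partial order for each sincere voter. An extension of these orders to complete votes is \emph{viable} if some votes of the manipulators would elect their candidate $c$ in it. In \textsc{Opportunistic Manipulation} (\OM) they must commit to one list of votes that elects $c$ in all viable extensions. In \textsc{Strong Manipulation} (\SM) the list must work in all extensions.

Both problems have the form ``there are votes such that for all extensions\dots'', which places them in \Sig. The lower bounds in~\cite{DMN} are at the first level of the polynomial hierarchy. It is therefore natural to ask whether the two quantifiers really interact. We show that the answer depends both on the rule and on whether there is more than one manipulator.

\subsection{Related Work}

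The closest work is~\cite{DMN}; theorem numbers refer to its arXiv version. Its Theorems~5--10 state that \OM with one manipulator is \coNP-hard for $k$-approval with $k\ge3$, $k$-veto with $k\ge4$, Borda, maximin, Copeland$^\alpha$, and both versions of Bucklin. Its Theorem~4 states the same for \SM under Copeland$^\alpha$. It also shows that \OM is in \Pb for plurality and Fallback, and for veto when the number of manipulators is constant. The classification of all scoring rules is posed there as an open problem. We know of no later improvement of these bounds.

Partial votes were studied earlier through the \textsc{Possible Winner} and \textsc{Necessary Winner} problems~\cite{KL05,XC11}. Betzler and Dorn~\cite{BD10} and Baumeister and Rothe~\cite{BR12} proved a dichotomy for \textsc{Possible Winner} under pure scoring rules, with plurality and veto as the easy cases. Dey and Misra~\cite{DM17} determined how many undetermined pairs make that problem hard. Conitzer, Walsh, and Xia~\cite{CWX11} studied a different notion, dominating manipulation. Hardness above \NP is known in other parts of voting theory, such as Dodgson winners~\cite{HHR97} and control in the presence of manipulators~\cite{FHH13}.

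Several ingredients of our proofs are borrowed. Partial votes made of two incomparable chains come from the reductions in~\cite{XC11,BD10,DM17,DMN}. The plan of producing either no viable extension or two conflicting ones is from~\cite{DMN}. The link between Borda with two manipulators and sums of two permutations is due to Davies et al.~\cite{DKNW11} and Betzler et al.~\cite{BNW11}. Our maximin gadget builds on the idea, used by Xia et al.~\cite{XZP09}, that two votes can jointly support a cycle. Our certificate for one manipulator is extracted from the greedy algorithm of~\cite{BTT89}.

\subsection{Our Contribution}

Table~\ref{tab} lists the results. They concern unique winners. Scoring rules have integer scores computable in polynomial time, and $\alpha\in[0,1]$ is rational.

\begin{itemize}
\item For maximin and Copeland$^\alpha$, we raise the lower bound for \OM from \coNP to \Sig for every fixed $\ell\ge2$. The same holds for \SM under Copeland$^\alpha$ [Theorems~\ref{thm:copeland} and~\ref{thm:maximin}]. These bounds are tight.

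\item For Borda with $\ell=2$, \OM is \Tht-complete [Theorems~\ref{thm:borda} and~\ref{thm:scoreup}]. For every scoring rule \OM is in \PNP, so no scoring rule is as hard as maximin unless the polynomial hierarchy collapses.

\item With one manipulator all these problems are in \coNP [Theorem~\ref{thm:one}]. Thus a second manipulator makes them strictly harder for Borda, maximin, and Copeland$^\alpha$, unless $\NP=\coNP$. For $k$-approval, $k$-veto, and Bucklin, \OM stays in \coNP for any number of manipulators [Theorem~\ref{thm:threshold}].

\item We determine the pure scoring rules for which \OM is in \Pb, assuming $\Pb\ne\NP$ [Theorems~\ref{thm:scoring} and~\ref{thm:veto}]. The new hard cases include $2$-approval, $2$-veto, $3$-veto, and $(2,1,\dots,1,0)$. The reduction uses four undetermined pairs per vote for $k$-approval and $k$-veto, and two for Borda. The bounds stated in~\cite{DMN} are fifteen and seven.
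\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\resizebox{\linewidth}{!}{
\begin{tabular}{|c|l|l|l|l|}\hline
 & Rule & Known~\cite{DMN} & $\ell=1$ & $\ell$ in the input\\\hline
\OM & Veto & \Pb for constant $\ell$ & \Pb & \Pb\\
 & $k$-approval, $k\ge2$ & \coNP-hard for $k\ge3$ & \coNP-complete & \coNP-complete\\
 & $k$-veto, $k\ge2$ & \coNP-hard for $k\ge4$ & \coNP-complete & \coNP-complete\\
 & Borda & \coNP-hard & \coNP-complete & \Tht-complete\\
 & Any non-simple pure rule & open & \coNP-complete & \coNP-hard, in \PNP\\
 & Bucklin (both versions) & \coNP-hard & \coNP-complete$^*$ & \coNP-complete$^*$\\
 & Maximin & \coNP-hard & \coNP-complete$^*$ & \Sig-complete\\
 & Copeland$^\alpha$ & \coNP-hard & \coNP-complete$^*$ & \Sig-complete\\\hline
\SM & Copeland$^\alpha$ & \coNP-hard; \NP-hard if $\alpha\ne\frac12$ & \coNP-complete$^*$ & \Sig-complete\\\hline
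\end{tabular}}
\caption{Summary of results. A star means that the lower bound is taken from~\cite{DMN}. The \Tht and \Sig lower bounds hold already for $\ell=2$. Simple rules are defined in Section~\ref{sec:prelim}.}
\label{tab}
\end{table}

\paragraph{Organization of the paper:} Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:hard} contains the reductions, and Section~\ref{sec:upper} the algorithms and upper bounds. Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and Definitions}

Let $\CC$ be a set of $m$ candidates, and let $[n]=\{1,\dots,n\}$. A \emph{vote} is a linear order on $\CC$, a \emph{partial vote} is a partial order, and a \emph{profile} is a list of votes. A pair of candidates that a partial vote does not compare is \emph{undetermined}. An \emph{extension} of a list of partial votes replaces each of them by a linear order that contains it. A set written inside a vote stands for its members in some fixed order. Throughout, ``wins'' means ``is the unique winner''. Each rule below elects the candidates of highest score.

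\begin{itemize}
\item {\bf Scoring rules:} For each $m$ there is an integer vector $\beta^m=(\beta_1,\dots,\beta_m)$ with $\beta_1\ge\dots\ge\beta_m$, computable in time polynomial in $m$. Position $i$ of a vote earns $\beta_i$ points, and $s_V(x)$ is the total of $x$ in the profile $V$. The rule is \emph{pure} if each $\beta^{m+1}$ arises from $\beta^m$ by inserting one entry. Examples are Borda, $(m-1,\dots,1,0)$; $k$-approval, with $k$ ones followed by zeros; and $k$-veto, with ones followed by $k$ zeros. Plurality is $1$-approval and veto is $1$-veto.

A vector is \emph{simple} if $\beta_2=\dots=\beta_m$ or $\beta_1=\dots=\beta_{m-1}$. Equivalently, it is constant or defines plurality or veto. A rule is \emph{simple} if all its vectors are.

\item {\bf Maximin:} Let the \emph{margin} $D(x,y)$ be the number of votes with $x\succ y$ minus the number with $y\succ x$. The score of $x$ is $\min_{y\ne x}D(x,y)$.

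\item {\bf Copeland$^\alpha$:} Candidate $x$ gets one point for each $y$ with $D(x,y)>0$, and $\alpha$ points for each $y\neq x$ with $D(x,y)=0$. Here $\alpha\in[0,1]$ is a fixed rational.

\item {\bf Bucklin and simplified Bucklin:} Let $h(x)$ be the least $h$ such that a strict majority ranks $x$ among the first $h$ positions, and let $N(x)$ be the size of that majority. The simplified Bucklin score is $-h(x)$. The Bucklin score is the pair $(-h(x),N(x))$, compared lexicographically.
\end{itemize}

We treat scores as vectors indexed by $\CC$, and write $\one_x$ for the unit vector of $x$. The class \Tht consists of the problems solvable in polynomial time with logarithmically many queries to an \NP oracle. It is closed under complement, and $\NP\cup\coNP\subseteq\Tht\subseteq\PNP\subseteq\Sig$. Hardness refers to polynomial-time many-one reductions.

\subsection{Problem Definitions}

An instance $(\PP,\ell,c)$ consists of a list $\PP$ of partial votes, a number $\ell\ge1$ written in unary, and a candidate $c$. A profile $Q$ of $\ell$ votes is \emph{good} for an extension $E$ of $\PP$ if $c$ wins in $E\cup Q$. The extension is \emph{viable} if some $Q$ is good for it.

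\begin{definition}[\cite{DMN}]
A profile of $\ell$ votes is \emph{opportunistic} if it is good for every viable extension. \OM asks whether an opportunistic profile exists. \SM asks whether some profile of $\ell$ votes is good for every extension.
\end{definition}

Under all our rules, moving $c$ to the top of a vote does not lower its score or raise any other score. \emph{We therefore assume that every manipulator ranks $c$ first.}

\begin{observation}\label{obs:sigma}
For all the rules above, \OM and \SM are in \Sig.
\end{observation}
\begin{proof}
\OM asks for a $Q$ such that, for all $E$ and $Q'$, if $Q'$ is good for $E$ then so is $Q$. \SM asks for a $Q$ that is good for all $E$. Goodness can be tested in polynomial time.
\end{proof}

\subsection{Comparison with Coalitional Manipulation}

When all votes in $\PP$ are complete, \SM is the usual \textsc{Coalitional Manipulation} problem. Observation~2 of~\cite{DMN} makes the same identification for \OM, but it fails there. If the only extension is viable, any profile that is good for it is opportunistic. If it is not viable, every profile is opportunistic. So the answer is always \YES, and hardness of \textsc{Coalitional Manipulation} does not carry over to \OM in this way. We do not use that observation.

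\section{Hardness Results}\label{sec:hard}

We use two \NP-complete problems. The first is \textsc{Exact Cover by 3-Sets} (X3C)~\cite{GJ79}: given a nonempty universe and a family of three-element subsets, does some subfamily partition the universe? The second was proved \NP-complete by Yu, Hoogeveen, and Lenstra~\cite{YHL04}.

\begin{definition}[\PS]
Given integers $e_1,\dots,e_n\in\{2,\dots,2n\}$ with sum $n(n+1)$, are there permutations $\pi,\pi'$ of $[n]$ with $\pi(i)+\pi'(i)=e_i$ for all $i$?
\end{definition}

Appending $e_{n+1}=2n+2$ preserves the answer, so we may assume that $n$ exceeds any given constant. Scores are adjusted by the following standard device (compare~\cite{BD10,DM17}).

\begin{lemma}\label{lem:transfer}
Fix a score vector $(\beta_1,\dots,\beta_m)$.
\begin{enumerate}
\item[(a)] To any vote one can add $m-1$ votes so that all candidates have the same score.
\item[(b)] For candidates $x\ne y$ and positions $i\ne j$, there are $m$ votes whose scores equal a constant plus $(\beta_i-\beta_j)(\one_x-\one_y)$.
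\end{enumerate}
\end{lemma}
\begin{proof}
For (a), add the cyclic shifts of the vote. For (b), apply (a) to a vote with $x$ in position $j$ and $y$ in position $i$, and then exchange $x$ and $y$ in that vote.
\end{proof}

We call the profile in (b) a \emph{transfer} from $y$ to $x$.

\subsection{Pure Scoring Rules}

With an arbitrary score vector, the manipulators have many ways to compensate for a change in the partial votes. To control them, we give the candidates weights that are distinct except for one pair. We then arrange that $c$ can win only if every partial vote and every manipulator minimizes the weighted sum of scores.

\begin{theorem}\label{thm:scoring}
For every pure scoring rule that is not simple and every fixed $\ell\ge1$, \OM is \coNP-hard. For $k$-approval and $k$-veto with $k\ge2$, this holds with at most four undetermined pairs per vote. For Borda it holds with at most two.
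\end{theorem}

\begin{proof}
Deleting an entry of a simple vector leaves a simple vector, so $\beta^m$ is non-simple for all large $m$. Let $\gamma_m$ be the greatest common divisor of the differences of its entries. Purity gives $\gamma_{m+1}\mid\gamma_m$, so $\gamma_m$ has a constant value $\gamma>0$ from some $m_1$ on. For $m\ge m_1$, subtract the first entry of $\beta^{m_1}$ from all entries and divide by $\gamma$. The winners are unchanged and the entries are still integers. Now $1$ is a fixed integer combination of differences of entries of $\beta^{m_1}$, and these entries all occur in $\beta^m$. Hence a constant number of transfers moves exactly one point from one candidate to another.

Let $e_1,\dots,e_n$ be an instance of \PS with $n$ large. We build an instance of \OM with the opposite answer.

\medskip\noindent\emph{Candidates.} There are $m=4n+4$ candidates: $c,d,z_1,z_2$, and the members of the ordered set
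\[
G:\quad b_1\succ\dots\succ b_n\succ x_2\succ\dots\succ x_{2n}\succ o\succ a_1\succ\dots\succ a_n .
\]
Let $j$ be the largest index with $\beta_j>\beta_{j+1}$, and put $g=\beta_j-\beta_{j+1}$. As the vector is not simple, $j\ge2$. Obtain the vote $v^*$ from $c\succ d\succ G$ by inserting $z_1$ and $z_2$ so that they take positions $j$ and $j+1$. Let $f$ be the second candidate of $v^*$. Thus $f=z_1$ if $j=2$, and $f=d$ otherwise.

\medskip\noindent\emph{Partial votes.} For all $i,h\in[n]$ there is a partial vote $P_{ih}$, which is fixed outside a window of consecutive positions. A non-simple vector falls under one of two cases.

\emph{Case 1: it has at least three distinct values.} Take three consecutive distinct values $\theta+g_1>\theta>\theta-g_2$. The window runs from the last position worth $\theta+g_1$ to the first position worth $\theta-g_2$. It holds $x_{i+h}$ and a chain that starts with $a_i$, ends with $b_h$, and has arbitrary other candidates in between. The candidate $x_{i+h}$ is incomparable with the whole chain. In the \emph{initial} extension it is first in the window. The inner members of the chain get $\theta$ points in every extension. Put $y_e=x_e$ for all $e$.

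\emph{Case 2: it has two values, each occurring at least twice.} The window consists of the last two positions of the higher value and the first two of the lower value. It holds two mutually incomparable chains, $x_{i+h}\succ o$ and $a_i\succ b_h$. The \emph{initial} extension is $x_{i+h}\succ o\succ a_i\succ b_h$. Put $g_1=g_2=g$ and $y_e=o$ for all $e$.

In both cases define
\[
\delta(i,h,e)=g_1(\one_{a_i}-\one_{y_e})+g_2(\one_{b_h}-\one_{x_e}).
\]
Relative to the initial extension, the possible score changes of $P_{ih}$ are exactly
\[
0,\qquad g_1(\one_{a_i}-\one_{y_{i+h}}),\qquad \delta(i,h,i+h).
\]
We say that the vote is \emph{off}, \emph{halfway}, or \emph{on}, respectively.

There are also two \emph{swap votes}, whose only undetermined pair is $\{z_1,z_2\}$. Initially they have $z_2$ in position $j$ and $z_1$ in position $j+1$. Flipping one changes the scores by $g(\one_{z_1}-\one_{z_2})$. The stated bounds on undetermined pairs hold, since the window for Borda has length three.

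\medskip\noindent\emph{Complete votes.} Let $\tau=\sum_{i=1}^n\delta(i,i,e_i)$. We add complete votes so that the initial extension $E_0$ of the whole instance satisfies
\begin{equation}\label{eq:scores}
s_{E_0}+\tau+\ell s_{v^*}=L+\one_c-\one_f
\end{equation}
for some constant $L$. To do so, add the votes that Lemma~\ref{lem:transfer}(a) supplies for the initial extension of each partial vote, and add $\ell$ copies of the votes it supplies for $v^*$. Then add $2n$ transfers with total effect $-\tau$, and move one point from $f$ to $c$. The construction takes polynomial time.

For an extension $E$ put $\Delta_E=s_E-s_{E_0}$. The final score of $c$ is always $L+1$, and scores are integers. By~\eqref{eq:scores}, a profile $Q$ is good for $E$ if and only if
\begin{equation}\label{eq:good}
\Delta_E(x)-\tau(x)+s_Q(x)-\ell s_{v^*}(x)\le\one_f(x)\qquad\text{for all }x\ne c .
\end{equation}

\noindent\emph{Weights.} The weights are used only in the analysis. In Case~1, take $M$ large and set
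\[
\lambda(b_h)=M+\tfrac{g_1+g_2}{g_2}(h-2n),\quad \lambda(x_e)=M+e,\quad \lambda(o)=M+2n+1,\quad \lambda(a_i)=M+\tfrac{g_1+g_2}{g_1}(i+2n).
\]
In Case~2 set
\[
\lambda(b_h)=h,\qquad\lambda(x_e)=n+e,\qquad\lambda(o)=4n,\qquad\lambda(a_i)=5n+i.
\]
In both cases $\lambda$ is positive and strictly increasing along $G$. We can therefore extend it to $\CC$, with $\lambda(c)=\lambda(f)=0$, so that it increases strictly along $v^*$ from position two on, except for the tie $\lambda(z_1)=\lambda(z_2)$.

The product $\lambda\cdot\delta(i,h,e)$ equals $(g_1+g_2)(i+h-e)$ in Case~1 and $g(i+h-e)$ in Case~2. Since $\sum_ie_i=n(n+1)$, we get $\lambda\cdot\tau=0$. A vote that is on or off contributes zero to $\lambda\cdot\Delta_E$, and so does a swap vote. A halfway vote contributes a positive amount. Thus $\lambda\cdot\Delta_E\ge0$, with equality only if no vote is halfway.

Next, every vote $v$ with $c$ first satisfies $\lambda\cdot s_v\ge\lambda\cdot s_{v^*}$, by the rearrangement inequality. Suppose that equality holds. Then among the candidates other than $c$, a heavier one never gets more points than a lighter one, since exchanging them would decrease the sum. So $v$ can be sorted by weight without changing any score, and hence $s_v=s_{v^*}$ on $G$.

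Now let $Q$ be good for $E$. Multiplying~\eqref{eq:good} by $\lambda(x)$ and summing gives
\[
\lambda\cdot\Delta_E+\lambda\cdot(s_Q-\ell s_{v^*})\le0 .
\]
Both terms are nonnegative, so both vanish. We conclude that
\begin{equation}\label{eq:rigid}
\text{no vote is halfway,}\quad s_Q=\ell s_{v^*}\text{ on }G,\quad\text{and \eqref{eq:good} is tight whenever }\lambda(x)>0 .
\end{equation}

\noindent\emph{Correctness.} If $E$ is viable, then~\eqref{eq:rigid} gives $\Delta_E=\tau$ on $G$. Consider the pairs $(i,h)$ for which $P_{ih}$ is on. The coordinates $a_i$ and $b_h$ show that each first index and each second index occurs exactly once. The coordinates $x_e$ show that the sums $i+h$ form the multiset $\{e_1,\dots,e_n\}$. So these pairs solve the \PS instance. If that instance has no solution, then no extension is viable and the \OM instance is a \YES instance.

Conversely, let $\pi,\pi'$ be a solution. For $t\in\{0,1,2\}$, let $E^t$ be the extension in which the votes $P_{\pi(i)\pi'(i)}$ are on, the other $P_{ih}$ are off, and $t$ swap votes are flipped. Then
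\[
\Delta_{E^t}-\tau=tg(\one_{z_1}-\one_{z_2}).
\]
The extension $E^0$ is viable, because $\ell$ copies of $v^*$ are good for it. Choose $t=2$ if $j=2$ and $g=1$, and choose $t=1$ otherwise. In each case
\[
(t-1)g\le\one_f(z_1)<tg .
\]
Exchange $z_1$ and $z_2$ in one of the $\ell$ copies of $v^*$. For this profile and $E^t$, the left side of~\eqref{eq:good} is $(t-1)g(\one_{z_1}-\one_{z_2})$. So $E^t$ is viable too.

Let $Q$ be any profile that is good for $E^0$. We claim that $s_Q(z_1)\ge\ell s_{v^*}(z_1)$. If $j\ge3$, then $\lambda(z_1)>0$ and the claim follows from~\eqref{eq:rigid}. If $j=2$, then $f=z_1$, and~\eqref{eq:good} gives $s_Q(x)\le\ell s_{v^*}(x)$ for all $x\ne z_1$. The claim follows because both profiles award the same number of points in total.

Hence, for $Q$ and $E^t$, the left side of~\eqref{eq:good} at $z_1$ is at least $tg>\one_f(z_1)$. No profile is good for both viable extensions, and the \OM instance is a \NO instance.
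\end{proof}

\subsection{Borda with Two Manipulators}

We use Wagner's criterion~\cite{Wag87}, in the form given in~\cite[Lemma~3.3 of the arXiv version]{HHR97}.

\begin{lemma}[Wagner]\label{lem:wagner}
Let $\mathcal A$ be an \NP-complete language and $\mathcal B$ any language. Suppose that some polynomial-time function has the following property. For every $t$ and every list $y_1,\dots,y_{2t}$ whose members in $\mathcal A$ form a prefix, it outputs a member of $\mathcal B$ if and only if this prefix has odd length. Then $\mathcal B$ is \Tht-hard.
\end{lemma}

The reduction needs partial votes that move many candidates at once. Suppose that the candidates have nonnegative weights $\lambda$. Let $A$ and $B$ be disjoint sets of $p$ candidates each. Assume that they have the same total weight, and that $\lambda$ is constant on neither. The \emph{switch} $(A,B)$ is the partial vote that orders each of $A$ and $B$ by nonincreasing weight, leaves all pairs in $A\times B$ undetermined, and puts the other candidates below them in a fixed order. It is \emph{off} in the extension $B\succ A$ and \emph{on} in the extension $A\succ B$. Turning it on gives $p$ Borda points to each member of $A$ and takes $p$ from each member of $B$.

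\begin{lemma}\label{lem:switch}
Let $\Delta$ be the change in Borda scores from the off extension of a switch to any of its extensions. Then $\lambda\cdot\Delta\ge0$, with equality only if the switch is off or on.
\end{lemma}
\begin{proof}
Let the chains be $a_1\succ\dots\succ a_p$ and $b_1\succ\dots\succ b_p$, each of total weight $W$. Candidate $a_i$ gains the number $r_i$ of members of $B$ below it. Candidate $b_i$ loses the number $t_i$ of members of $A$ above it. The sequence $(r_i)$ is nonincreasing, $(t_i)$ is nondecreasing, and they have the same sum. Chebyshev's sum inequality gives
\[
\sum_i\lambda(a_i)r_i\ \ge\ \frac Wp\sum_ir_i\ =\ \frac Wp\sum_it_i\ \ge\ \sum_i\lambda(b_i)t_i .
\]
Since the weights are constant on neither chain, equality forces both $(r_i)$ and $(t_i)$ to be constant. If the common value of the $r_i$ were strictly between $0$ and $p$, we would have $t_1=0$ and $t_p=p$. So it is $0$ or $p$.
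\end{proof}

\begin{theorem}\label{thm:borda}
For the Borda rule with two manipulators, \OM is \Tht-hard.
\end{theorem}

\begin{proof}
Take a list as in Lemma~\ref{lem:wagner}. Reduce $y_{2j-1}$ to an X3C instance $I_j$, and reduce $y_{2j}$ to a \PS instance $J_j=(e_{j,1},\dots,e_{j,n_j})$. The \YES instances among the $I_j$ are $I_1,\dots,I_a$ for some $a\ge0$. The prefix has even length if and only if $J_1,\dots,J_a$ are all \YES instances. We build an \OM instance that is a \YES instance exactly in this case. This suffices, as \Tht is closed under complement.

\medskip\noindent\emph{Candidates.} Besides $c$, there is a \emph{target} $u_{j,i}$ for each $j\in[t]$ and $i\in[n_j]$. The targets with first index $j$ form \emph{block} $j$. For each target $u$ in block $j$ and each element $v$ of the universe of $I_j$, there are four \emph{checkers} $v_u^1,v_u^2,v_u^3,v_u^4$. Let $N$ be the number of targets and $R$ the number of checkers. Put $p=2(R+N)$ and add $2p$ dummies.

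Give the checkers the weights $1,\dots,R$, so that each quadruple gets four consecutive weights in increasing order. Then
\[
\lambda(v_u^1)+\lambda(v_u^4)=\lambda(v_u^2)+\lambda(v_u^3).
\]
All other candidates have weight zero.

\medskip\noindent\emph{Partial votes.} Each target $u$, say in block $j$, has the following switches.
\begin{itemize}
\item For each set $S$ of $I_j$, there is a \emph{set switch}. Its side $A$ contains $v_u^1,v_u^4$ and its side $B$ contains $v_u^2,v_u^3$, for all $v\in S$.
\item There is one \emph{master switch}. Its side $A$ contains $u$ and $v_u^2,v_u^3$, and its side $B$ contains $v_u^1,v_u^4$, for all $v$ in the universe of $I_j$.
\end{itemize}
The two sides of each switch are filled up to size $p$ with distinct dummies. They have equal weight, and each contains a checker and a dummy. So Lemma~\ref{lem:switch} applies. The score of $c$ is the same in all extensions.

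\medskip\noindent\emph{Complete votes.} For $x\ne c$, let $\capp_E(x)=s_E(c)+2(m-1)-1-s_E(x)$. A profile $Q$ is good for $E$ if and only if $s_Q(x)\le\capp_E(x)$ for all $x\ne c$. Put
\[
o_j=R-1+n_1+\dots+n_{j-1},\qquad \rho(u_{j,i})=2o_j+e_{j,i}.
\]
Let $E_0$ be the extension with all switches off. We add complete votes so that
\[
\capp_{E_0}(z)=2(R-\lambda(z))\ \text{ for each checker }z,\qquad \capp_{E_0}(u)=\rho(u)+p\ \text{ for each target }u .
\]
Each dummy gets a cap of at least $2m$ plus $p$ times the number of switches. Then no dummy exceeds its cap in any extension, and we can ignore the dummies.

These caps are obtained from Lemma~\ref{lem:transfer} as follows. Equalize all scores and fix one dummy $d$. Set the cap of every candidate other than $c$ and $d$ by unit transfers to or from $d$. Then repeatedly move one point from $d$ to each other candidate, which raises the cap of $d$ and preserves the rest. All numbers are polynomially bounded.

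Call a profile \emph{regular} if both votes rank $c$ first, then the dummies, then the targets, and then the checkers by increasing weight. Such a profile gives a checker $z$ exactly $2(R-\lambda(z))$ points, and gives each target fewer than $p$ points.

\medskip\noindent\emph{Viable extensions.} Let $Q$ be good for $E$, and put $\Delta=s_E-s_{E_0}$. For each checker $z$,
\begin{equation}\label{eq:checker}
s_Q(z)+\Delta(z)\le2(R-\lambda(z)).
\end{equation}
In one vote, the weighted sum of scores is at least $\sum_z\lambda(z)(R-\lambda(z))$. Equality holds only if each checker $z$ gets exactly $R-\lambda(z)$ points. Also $\lambda\cdot\Delta\ge0$ by Lemma~\ref{lem:switch}. Multiplying~\eqref{eq:checker} by $\lambda(z)$ and summing shows that all these inequalities are tight. So every switch is on or off, and $\Delta(z)=0$ for every checker.

The equation $\Delta(v_u^1)=0$ shows that if the master switch of $u$ is on, then $v$ lies in exactly one set whose switch for $u$ is on. Thus the master switch of a target in block $j$ can be on only if $I_j$ has an exact cover, that is, only if $j\le a$. In a viable extension, therefore, the checkers have their initial caps. A target $u$ has cap $\rho(u)+p$ or $\rho(u)$, and the second value occurs only in blocks $1,\dots,a$.

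All these caps do occur. Any regular profile is good for $E_0$. For $u=u_{j,i}$ with $j\le a$, turn on the master switch of $u$ and its set switches for one exact cover, and leave all others off. Among the checkers and targets, only the cap of $u$ changes, and it becomes $\rho(u)$. Write $e_{j,i}=r+r'$ with $r,r'\in[n_j]$. A regular profile whose votes give $u$ the scores $o_j+r$ and $o_j+r'$ is good for this extension.

Consequently, $Q$ is opportunistic if and only if
\begin{equation}\label{eq:opp}
\begin{aligned}
s_Q(z)&\le2(R-\lambda(z))&&\text{for all checkers }z,\\
s_Q(u)&\le\rho(u)&&\text{for all targets $u$ in blocks }1,\dots,a,\\
s_Q(u)&\le\rho(u)+p&&\text{for all other targets }u.
\end{aligned}
\end{equation}

\noindent\emph{Correctness.} Suppose that each $J_j$ with $j\le a$ has a solution $\pi_j,\pi'_j$. Take a regular profile whose votes give $u_{j,i}$ the scores $o_j+\pi_j(i)$ and $o_j+\pi'_j(i)$ for all $j\le a$. It satisfies~\eqref{eq:opp}.

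Conversely, let $Q$ satisfy~\eqref{eq:opp}. The bounds on the checkers add up to the least total that $R$ candidates can receive. So the checkers fill the lowest $R$ positions of both votes. Let $j\le a$, and assume inductively that the checkers and the earlier blocks fill the positions worth $0,\dots,o_j$. The bounds on block $j$ add up to $2n_jo_j+n_j(n_j+1)$, which is the least total still possible. Hence block $j$ fills the positions worth $o_j+1,\dots,o_j+n_j$ in both votes, and each of its bounds is tight. Subtracting $o_j$ from its scores in the two votes gives a solution of $J_j$.
\end{proof}

\subsection{Copeland and Maximin}

Both reductions start from the following \Sig-complete problem~\cite{Sto76,Wra76}. Given a CNF formula $\varphi(X,Y)$ with $X\ne\emptyset$, is there an assignment $\sigma$ to $X$ for which $\varphi(\sigma,Y)$ is unsatisfiable? We call such a $\sigma$ \emph{blocking}.

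We may assume that a literal over $X$ occurs in at most one clause and a literal over $Y$ in at most two. To ensure this, replace the occurrences of each variable $v$ by new variables $v_1,\dots,v_r\in Y$, and add the implications $v\to v_1\to\dots\to v_r\to v$ as clauses. Let $\nu=|X|+|Y|$, and let $\Lambda$ be the set of literals over $X$. We identify an assignment $\sigma$ to $X$ with its set of true literals, and write $\bar\sigma=\Lambda\setminus\sigma$.

The two reductions use the same partial votes. Let $U_0$ contain one candidate for each variable and one for each clause, and let $U=U_0\cup\Lambda$. For a literal $p$ over $X\cup Y$, let $S_p\subseteq U$ consist of the variable of $p$, the clauses containing $p$, and also $p$ itself if $p\in\Lambda$. Then $|S_p|\le3$. Take three further candidates $b,w,d$. The partial vote $P_p$ consists of the two mutually incomparable chains
\[
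b\succ w\qquad\text{and}\qquad S_p\succ d,
\]
followed by all remaining candidates in a fixed order. It has at most eight undetermined pairs. In the \emph{initial} extension $E_0$, each $P_p$ begins with $S_p\succ d\succ b\succ w$.

Given an extension $E$, call $p$ \emph{active} if $b\succ d$ in the extension of $P_p$. Let $a(E)$ be the number of active literals, and call $E$ \emph{cheap} if $a(E)\le\nu$. For $u\in U$, let $r_E(u)$ be the number of literals $p$ such that $u\in S_p$ and $w\succ u$ in the extension of $P_p$. We say that $E$ \emph{covers} $u$ if $r_E(u)\ge1$.

\begin{lemma}\label{lem:cover}
\begin{enumerate}
\item[(a)] An assignment $\sigma$ is blocking if and only if no cheap extension covers all of $U_0\cup\sigma$.
\item[(b)] For every cheap extension $E$ there is a $\sigma$ such that $E$ does not cover all of $U_0\cup\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $w$ is above some $u\in S_p$ in $P_p$, then $b\succ w\succ u\succ d$, so $p$ is active. Hence a cheap extension that covers $U_0$ has exactly one active literal per variable, and these literals satisfy $\varphi$. A literal in $\Lambda$ can be covered only if it is active.

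So if a cheap extension covers $U_0\cup\sigma$, its active literals form a satisfying assignment that contains $\sigma$. Conversely, given such an assignment, extend $P_p$ as $b\succ w\succ S_p\succ d$ for each true literal $p$, and as in $E_0$ for each false one. This extension is cheap and covers $U_0\cup\sigma$. This proves (a).

For (b), any $\sigma$ will do if $E$ does not cover $U_0$. Otherwise some literal in $\Lambda$ is inactive, and we take a $\sigma$ that contains it.
\end{proof}

The margins are set with the following result of McGarvey~\cite{McG53} and Debord~\cite{Deb87}.

\begin{lemma}\label{lem:mcg}
Let $f$ be an antisymmetric integer function on ordered pairs of distinct candidates, all of whose values have the same parity. A profile with margins $f$ can be built in time polynomial in $m$ and $\max|f|$.
\end{lemma}

By adding complete votes, we can thus prescribe the margins $\mu(x,y)$ of $E_0$, as long as they have a common parity and are polynomially bounded. Let $q(x,y)$ be the number of manipulators who rank $x$ above $y$. The margins in $E\cup Q$ are then
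\begin{equation}\label{eq:margin}
D(x,y)=\mu(x,y)+2q(x,y)-\ell+\varepsilon_E(x,y),\qquad|\varepsilon_E(x,y)|\le4\nu .
\end{equation}
The term $\varepsilon_E$ vanishes unless one candidate is in $\{b,w\}$ and the other is in $U\cup\{d\}$. Moreover, $\varepsilon_E(b,d)=2a(E)$ and $\varepsilon_E(w,u)=2r_E(u)$ for $u\in U$.

Let $\sigma_Q$ be the set of literals in $\Lambda$ that all votes of $Q$ rank above $w$. Each reduction adds a gadget that lets $\sigma_Q$ be any assignment, but prevents it from containing a literal together with its negation.

\begin{theorem}\label{thm:copeland}
For Copeland$^\alpha$ and every fixed $\ell\ge2$, both \OM and \SM are \Sig-hard, even with at most eight undetermined pairs per vote.
\end{theorem}

\begin{proof}
We use the partial votes above with $b=c$. The \emph{core} candidates are $c,w,d$, the members of $U$, and the members of $G=\{g_x:x\in X\}$. Let $\kappa$ be their number, and add $4\kappa+1$ dummies. The following contests are \emph{open}:
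\[
\mu(w,u)=\ell-1\ \ (u\in U),\qquad \mu(g_x,x)=\mu(g_x,\bar x)=\ell-1\ \ (x\in X),\qquad \mu(c,d)=-\ell-2\nu-1 .
\]
Here $x$ and $\bar x$ denote the literal candidates in $\Lambda$. Every other contest has margin $\pm(\ell+4\nu+1)$, so by~\eqref{eq:margin} its outcome is \emph{fixed}. All final margins are odd, so $\alpha$ is irrelevant. By~\eqref{eq:margin}, the open contests are decided as follows.
\begin{itemize}
\item $w$ beats $u\in U$ if and only if $E$ covers $u$ or some manipulator ranks $w$ above $u$.
\item $g_x$ beats $p\in\{x,\bar x\}$ if and only if some manipulator ranks $g_x$ above $p$.
\item $c$ beats $d$ if and only if $E$ is not cheap.
\end{itemize}

Put $T=3\kappa+1$. We orient the fixed contests so that $c$ wins $T$ of them, $w$ wins $T-|U|$, and every other core candidate wins $T-2$. To do this, orient the fixed contests inside the core arbitrarily, and let each core candidate beat as many dummies as it still needs. This number lies between $T-2\kappa$ and $T$, so there are enough dummies. The dummies form a regular tournament among themselves, so each has score at most $2\kappa+\kappa=T-1$.

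If $E$ is not cheap, then $c$ has score $T+1$ and wins. If $E$ is cheap, then $c$ has score $T$. The candidates in $U_0\cup\{d\}$ have only one open contest and cannot reach $T$. So in a cheap extension $c$ wins if and only if
\begin{equation}\label{eq:cop}
\text{every candidate in }\{w\}\cup\Lambda\cup G\text{ loses at least one open contest.}
\end{equation}

For an assignment $\sigma$, let $Q_\sigma$ consist of one vote of the first kind below and $\ell-1\ge1$ votes of the second kind:
\begin{gather*}
c\succ U_0\succ\bar\sigma\succ G\succ\sigma\succ w\succ\text{others},\\
c\succ U_0\succ\sigma\succ w\succ\bar\sigma\succ G\succ\text{others}.
\end{gather*}
Under $Q_\sigma$, each $g_x$ beats the true literal of $x$ and loses to the false one. Each false literal loses to $w$. Finally, $w$ beats $u\in U_0\cup\sigma$ exactly when $E$ covers $u$. So $Q_\sigma$ is good for $E$ unless $E$ is cheap and covers all of $U_0\cup\sigma$.

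By Lemma~\ref{lem:cover}(b), every extension is viable. Hence \OM and \SM have the same answer on this instance. By Lemma~\ref{lem:cover}(a), if $\sigma$ is blocking then $Q_\sigma$ is good for every extension.

Conversely, let $Q$ be good for every extension. Suppose that $x,\bar x\in\sigma_Q$. The extension $E_0$ is cheap and covers nothing, so in $E_0\cup Q$ both literals beat $w$. By~\eqref{eq:cop} both lose to $g_x$. But then $g_x$ violates~\eqref{eq:cop}. Therefore $\sigma_Q$ is contained in some assignment $\sigma$.

If $\sigma$ were not blocking, some cheap extension would cover $U_0\cup\sigma$. In that extension $w$ beats all of $U_0\cup\sigma$. It also beats all of $\bar\sigma$, since $\bar\sigma$ is disjoint from $\sigma_Q$. This contradicts~\eqref{eq:cop}, so $\sigma$ is blocking.
\end{proof}

For maximin, necessary winners can be found in polynomial time~\cite{XC11}, so \SM is in \NP. The next reduction therefore has to use viability. It makes exactly the cheap extensions viable.

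\begin{theorem}\label{thm:maximin}
For maximin and every fixed $\ell\ge2$, \OM is \Sig-hard, even with at most eight undetermined pairs per vote.
\end{theorem}

\begin{proof}
The candidates are $c,b,d,w,w'$ and the members of $U$, $G=\{g_x:x\in X\}$, and $H=\{h_x:x\in X\}$. The partial votes are the $P_p$. Put $K=\ell+4\nu+2$. In the following list, $x$ ranges over $X$ and $p$ over the literals $x,\bar x$.
\begin{itemize}
\item The \emph{strong arcs} have $\mu=K+2-\ell$. They are $(c,d)$, $(c,u)$ for $u\in U_0$, $(u,w)$ for $u\in U$, $(w,w')$, $(g_x,p)$, and $(p,h_x)$.
\item The \emph{weak arcs} have $\mu=K+\ell$. They are $(w',p)$ and $(h_x,g_x)$.
\item We set $\mu(d,b)=K+2-\ell+2\nu$ and $\mu(b,c)=K+\ell$.
\end{itemize}
Reversed pairs get the opposite values, and all remaining pairs get zero. All these numbers are even.

By~\eqref{eq:margin}, $D(b,c)=K$, and $D(y,z)<K$ whenever $\mu(y,z)\le0$. So the score of $c$ is always $-K$. Call a pair $(y,z)$ \emph{decisive} if $D(y,z)>K$. Then $c$ wins if and only if every other candidate is the head of a decisive pair. By~\eqref{eq:margin}, the decisive pairs are exactly the following:
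\begin{itemize}
\item each weak arc $(y,z)$ with $q(y,z)\ge1$;
\item each strong arc $(y,z)$ with $z\ne w$ and $q(y,z)=\ell$;
\item each strong arc $(u,w)$ such that $q(u,w)=\ell$ and $E$ does not cover $u$;
\item the pair $(d,b)$, provided that $a(E)+q(b,d)\le\nu$.
\end{itemize}
The last item is the only possibility with head $b$, so every viable extension is cheap.

For an assignment $\sigma$, let $Q_\sigma$ consist of one vote of the first kind below and $\ell-1\ge1$ votes of the second kind:
\begin{gather*}
c\succ d\succ b\succ U_0\succ G\succ\sigma\succ w\succ w'\succ\bar\sigma\succ H,\\
c\succ d\succ b\succ U_0\succ\bar\sigma\succ H\succ G\succ\sigma\succ w\succ w'.
\end{gather*}
Let $E$ be cheap. Under $Q_\sigma$ the pairs $(c,d)$, $(d,b)$, $(w,w')$, and $(c,u)$ for $u\in U_0$ are decisive. If $p$ is the true literal of $x$ and $\bar p$ the false one, then $(g_x,p)$, $(w',\bar p)$, $(\bar p,h_x)$, and $(h_x,g_x)$ are decisive too. This accounts for every rival of $c$ except $w$. The members of $U$ that all votes of $Q_\sigma$ rank above $w$ are those of $U_0\cup\sigma$. So $Q_\sigma$ is good for $E$ if and only if $E$ does not cover all of $U_0\cup\sigma$.

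By Lemma~\ref{lem:cover}(b), the viable extensions are exactly the cheap ones. By Lemma~\ref{lem:cover}(a), if $\sigma$ is blocking then $Q_\sigma$ is opportunistic.

Conversely, let $Q$ be opportunistic. It is good for the cheap extension $E_0$. The arc $(w,w')$ must then be decisive, so all votes of $Q$ have $w\succ w'$. Suppose that $x,\bar x\in\sigma_Q$. Both literals are above $w'$ in all votes of $Q$, so neither $(w',x)$ nor $(w',\bar x)$ is decisive. Hence all votes of $Q$ rank $g_x$ above both literals. Since $h_x$ is the head of a decisive pair, one of the two literals is above $h_x$ in all votes of $Q$. It follows that $q(h_x,g_x)=0$. Then $g_x$ is not the head of any decisive pair, a contradiction.

So $\sigma_Q$ is contained in some assignment $\sigma$. If $\sigma$ were not blocking, some cheap extension would cover $U_0\cup\sigma$. That extension is viable, but under $Q$ no arc $(u,w)$ is decisive in it. Hence $\sigma$ is blocking.
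\end{proof}

\section{Polynomial Time Algorithms and Upper Bounds}\label{sec:upper}

\subsection{One Manipulator}

When a single manipulator cannot succeed, fewer than $m$ extensions are enough to prove it.

\begin{theorem}\label{thm:one}
For $\ell=1$, both \OM and \SM are in \coNP for every scoring rule, maximin, Copeland$^\alpha$, Bucklin, and simplified Bucklin.
\end{theorem}

\begin{proof}
Under each of these rules, the final score of $x$ depends only on the extension $E$ and on the set $A$ of candidates that the manipulator ranks above $x$. Call this score $F_E(x,A)$. It is computable in polynomial time, and it does not increase when $A$ grows.

Let $\mathcal E$ be the set of viable extensions for \OM, and the set of all extensions for \SM. An \emph{obstruction} is a nonempty set $W\subseteq\CC\setminus\{c\}$ together with an extension $E_w\in\mathcal E$ for each $w\in W$, such that
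\[
F_{E_w}(w,\CC\setminus W)\ge F_{E_w}(c,\emptyset).
\]
Suppose that an obstruction exists, and take any vote. Let $w$ be the member of $W$ that it ranks highest. The candidates above $w$ all lie in $\CC\setminus W$, so the vote is not good for $E_w$. The answer is therefore \NO.

Suppose that no obstruction exists. Build a vote from the top, starting with $c$. While the set $W$ of unranked candidates is nonempty, it contains some $w$ with $F_E(w,\CC\setminus W)<F_E(c,\emptyset)$ for all $E\in\mathcal E$. Rank this $w$ next. The resulting vote is good for every $E\in\mathcal E$.

So obstructions certify exactly the \NO instances. For \OM, we attach to each $E_w$ a vote that shows its viability. The certificate can then be checked in polynomial time.
\end{proof}

\subsection{Any Number of Manipulators}

In this subsection $\ell$ is part of the input. We begin with the easy side of the dichotomy.

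\begin{theorem}\label{thm:veto}
\OM is in \Pb for every simple scoring rule, and in particular for veto.
\end{theorem}

\begin{proof}
If $\beta_2=\dots=\beta_m$, all profiles that rank $c$ first have the same effect, and the answer is \YES. Otherwise the vector defines veto. Let $n_E(x)$ be the number of last places of $x$ in $E$. A profile of the manipulators amounts to nonnegative integers $q(w)$, for $w\ne c$, with sum $\ell$. It is good for $E$ if and only if $q(w)\ge n_E(c)+1-n_E(w)$ for all $w\ne c$.

Let $\eta(w)$ be the maximum of zero and the numbers $n_E(c)+1-n_E(w)$ over all viable $E$. A profile is opportunistic if and only if $q(w)\ge\eta(w)$ for all $w\ne c$. So the answer is \YES if and only if $\sum_w\eta(w)\le\ell$.

To compute $\eta(w)$, we test for all $t,r\in\{0,\dots,|\PP|\}$ whether some viable $E$ has $n_E(c)=t$ and $n_E(w)=r$. This is a flow problem with lower bounds. Each partial vote supplies one unit and has arcs to the candidates that it can rank last. Each candidate $x$ has an arc to a copy $x'$. This arc must carry exactly $t$ units if $x=c$, and exactly $r$ units if $x=w$. One more node supplies $\ell$ units and has arcs to all $x'$ with $x\ne c$. Each $x'$ has an arc to the sink, with lower bound $t+1$ if $x\ne c$. An integral feasible flow exists if and only if there is an extension with the given counts and a profile that is good for it.
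\end{proof}

\begin{theorem}\label{thm:threshold}
\OM is in \coNP for $k$-approval, $k$-veto, Bucklin, and simplified Bucklin.
\end{theorem}

\begin{proof}
Let $n_Q(w,h)$ be the number of votes of $Q$ that rank $w$ among the first $h$ positions. Since $c$ is first in all of them, its final score depends only on $E$. From $E$ we can compute integers $B_E(w,h)$ such that $Q$ is good for $E$ if and only if
\begin{equation}\label{eq:prefix}
n_Q(w,h)\le B_E(w,h)\qquad\text{for all }w\ne c\text{ and }h\in[m].
\end{equation}
For $k$-approval and $k$-veto, only the last approved position $h$ matters. For simplified Bucklin, $w$ must have no majority within the first $h(c)$ positions. For Bucklin, $w$ must have no majority within the first $h(c)-1$ positions, and must occur fewer than $N(c)$ times within the first $h(c)$ positions. All unused bounds are set to $\ell$.

For any bounds $B(w,h)$, a system of the form~\eqref{eq:prefix} can be solved in polynomial time. It is infeasible if some bound is negative. Otherwise, for each $w\ne c$ form a path $(w,2),(w,3),\dots,(w,m)$ that ends with an arc to a sink. The arc leaving $(w,h)$ has capacity $\min\{\ell,B(w,h)\}$. Each position $h\ge2$ supplies $\ell$ units and has an arc to every node $(w,h)$. A profile that meets the bounds gives a feasible flow. Conversely, an integral feasible flow gives an $\ell$-regular bipartite multigraph between positions and candidates. By K\H{o}nig's theorem it splits into $\ell$ perfect matchings, which are votes that meet the bounds.

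In a \NO instance, choose for each pair $(w,h)$ a viable extension that minimizes $B_E(w,h)$. No profile is good for all of these at most $m^2$ extensions. The certificate lists them, each with a profile that shows its viability. The verifier takes the pointwise minimum of their bounds and checks that the resulting system is infeasible.
\end{proof}

\begin{theorem}\label{thm:scoreup}
For every scoring rule, \OM is in \PNP. If the entries of $\beta^m$ are bounded in absolute value by a polynomial in $m$, it is in \Tht.
\end{theorem}

\begin{proof}
Put $\capp_E(w)=s_E(c)+\ell\beta_1-1-s_E(w)$, and let $M=1+(2|\PP|+\ell)\max_i|\beta_i|$. Every cap lies in $[-M,M]$. For $w\ne c$ and an integer $\theta$ in this range, call $(w,\theta)$ \emph{binding} if some viable $E$ has $\capp_E(w)\le\theta$. Being binding is an \NP property. A profile $Q$ is opportunistic if and only if $s_Q(w)\le\theta$ for every binding pair $(w,\theta)$.

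With an \NP oracle, binary search finds for each $w$ the least binding $\theta$, if there is one. A last query asks whether some $Q$ meets these bounds. This proves the first statement.

If $M$ is polynomially bounded, there are polynomially many pairs. Binary search then finds the number $z$ of binding pairs with logarithmically many queries. A last query asks whether there are $z$ distinct pairs, witnesses that they are binding, and a profile $Q$ that meets their bounds. Any such $z$ pairs are all the binding pairs, so this query decides the instance.
\end{proof}

We can now collect the completeness results.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item For a pure scoring rule and $\ell=1$, \OM is in \Pb if the rule is simple and \coNP-complete otherwise.
\item For $k$-approval and $k$-veto with $k\ge2$, \OM is \coNP-complete for every fixed $\ell$ and for $\ell$ in the input.
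\item For Borda, \OM is \Tht-complete for $\ell=2$ and for $\ell$ in the input.
\item \OM for maximin, and \OM and \SM for Copeland$^\alpha$, are \Sig-complete for every fixed $\ell\ge2$ and for $\ell$ in the input.
\item The problems in item~4 are \coNP-complete for $\ell=1$. For Bucklin and simplified Bucklin, \OM is \coNP-complete for $\ell=1$ and for $\ell$ in the input.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are Observation~\ref{obs:sigma} and Theorems~\ref{thm:one}--\ref{thm:scoreup}. The lower bounds in items~1--4 are Theorems~\ref{thm:scoring}--\ref{thm:maximin}. For item~5, \coNP-hardness with one manipulator is due to Dey, Misra, and Narahari~\cite[Theorems~4 and~8--10]{DMN}.
\end{proof}

\section{Conclusion}\label{sec:con}

The rules for which \textsc{Opportunistic Manipulation} was known to be \coNP-hard fall into three groups once coalitions are allowed. The problem is complete for \coNP under $k$-approval, $k$-veto, and Bucklin, for \Tht under Borda, and for \Sig under maximin and Copeland$^\alpha$. In the first two groups, the viable extensions can be summarized by polynomially many numerical bounds before the manipulators choose their votes. In the third, their votes select which covering problem an unfavorable extension has to solve.

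Some questions are not settled here. For a general non-simple pure scoring rule with two or more manipulators, our bounds are \coNP and \PNP. For Borda with a fixed $\ell\ge3$, they are \coNP and \Tht. The reduction in Theorem~\ref{thm:borda} uses an unbounded number of undetermined pairs per vote, and we do not know whether a constant number suffices. Finally, all the lower bounds are worst-case statements, and the behavior of these problems on random partial profiles remains to be studied.

\begin{thebibliography}{DKNW11}

\bibitem[BD10]{BD10}
N.~Betzler and B.~Dorn.
Towards a dichotomy for the possible winner problem in elections based on scoring rules.
\emph{J. Comput. Syst. Sci.}, 76(8):812--836, 2010.

\bibitem[BNW11]{BNW11}
N.~Betzler, R.~Niedermeier, and G.~J. Woeginger.
Unweighted coalitional manipulation under the Borda rule is NP-hard.
In \emph{Proc. IJCAI}, pages 55--60, 2011.

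\bibitem[BR12]{BR12}
D.~Baumeister and J.~Rothe.
Taking the final step to a full dichotomy of the possible winner problem in pure scoring rules.
\emph{Inf. Process. Lett.}, 112(5):186--190, 2012.

\bibitem[BTT89]{BTT89}
J.~Bartholdi III, C.~A. Tovey, and M.~A. Trick.
The computational difficulty of manipulating an election.
\emph{Soc. Choice Welf.}, 6(3):227--241, 1989.

\bibitem[CWX11]{CWX11}
V.~Conitzer, T.~Walsh, and L.~Xia.
Dominating manipulations in voting with partial information.
In \emph{Proc. AAAI}, pages 638--643, 2011.

\bibitem[Deb87]{Deb87}
B.~Debord.
Caract\'erisation des matrices des pr\'ef\'erences nettes et m\'ethodes d'agr\'egation associ\'ees.
\emph{Math. Sci. Humaines}, 97:5--17, 1987.

\bibitem[DKNW11]{DKNW11}
J.~Davies, G.~Katsirelos, N.~Narodytska, and T.~Walsh.
Complexity of and algorithms for Borda manipulation.
In \emph{Proc. AAAI}, pages 657--662, 2011.

\bibitem[DM17]{DM17}
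P.~Dey and N.~Misra.
On the exact amount of missing information that makes finding possible winners hard.
In \emph{Proc. MFCS}, LIPIcs 83, article 57, 2017.

\bibitem[DMN16]{DMN}
P.~Dey, N.~Misra, and Y.~Narahari.
Complexity of manipulation with partial information in voting.
In \emph{Proc. IJCAI}, 2016. Full version: arXiv:1604.04359.

\bibitem[FHH13]{FHH13}
Z.~Fitzsimmons, E.~Hemaspaandra, and L.~A. Hemaspaandra.
Control in the presence of manipulators: Cooperative and competitive cases.
arXiv:1308.0544, 2013.

\bibitem[Gib73]{Gib73}
A.~Gibbard.
Manipulation of voting schemes: A general result.
\emph{Econometrica}, 41(4):587--601, 1973.

\bibitem[GJ79]{GJ79}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}. Freeman, 1979.

\bibitem[HHR97]{HHR97}
E.~Hemaspaandra, L.~A. Hemaspaandra, and J.~Rothe.
Exact analysis of Dodgson elections: Lewis Carroll's 1876 voting system is complete for parallel access to NP.
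\emph{J. ACM}, 44(6):806--825, 1997. arXiv:cs/9907036.

\bibitem[KL05]{KL05}
K.~Konczak and J.~Lang.
Voting procedures with incomplete preferences.
In \emph{Proc. IJCAI Workshop on Advances in Preference Handling}, 2005.

\bibitem[McG53]{McG53}
D.~C. McGarvey.
A theorem on the construction of voting paradoxes.
\emph{Econometrica}, 21(4):608--610, 1953.

\bibitem[Sat75]{Sat75}
M.~A. Satterthwaite.
Strategy-proofness and Arrow's conditions.
\emph{J. Econ. Theory}, 10(2):187--217, 1975.

\bibitem[Sto76]{Sto76}
L.~J. Stockmeyer.
The polynomial-time hierarchy.
\emph{Theor. Comput. Sci.}, 3(1):1--22, 1976.

\bibitem[Wag87]{Wag87}
K.~W. Wagner.
More complicated questions about maxima and minima, and some closures of NP.
\emph{Theor. Comput. Sci.}, 51:53--80, 1987.

\bibitem[Wra76]{Wra76}
C.~Wrathall.
Complete sets and the polynomial-time hierarchy.
\emph{Theor. Comput. Sci.}, 3(1):23--33, 1976.

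\bibitem[XC11]{XC11}
L.~Xia and V.~Conitzer.
Determining possible and necessary winners under common voting rules given partial orders.
\emph{J. Artif. Intell. Res.}, 41:25--67, 2011.

\bibitem[XZP$^+$09]{XZP09}
L.~Xia, M.~Zuckerman, A.~D. Procaccia, V.~Conitzer, and J.~S. Rosenschein.
Complexity of unweighted coalitional manipulation under some common voting rules.
In \emph{Proc. IJCAI}, pages 348--353, 2009.

\bibitem[YHL04]{YHL04}
W.~Yu, H.~Hoogeveen, and J.~K. Lenstra.
Minimizing makespan in a two-machine flow shop with delays and unit-time operations is NP-hard.
\emph{J. Scheduling}, 7(5):333--348, 2004.

\end{thebibliography}

\end{document}
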